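\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm,geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}_2^n}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\allowdisplaybreaks
\title{Universality of the isotropic constant of random polytopes\\ with vertices on convex surfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

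\begin{abstract}
Let $K\subset\R^n$ be a convex body with barycentre at the origin, and let $K_N$ be the symmetric convex hull of $N\ge n$ independent points drawn from the cone measure on $\partial K$. We show that if $\log N=o(n)$, then the isotropic constant of $K_N$ is exponentially concentrated around $\ell(N/n)$. The function $\ell$ is explicit, does not depend on $K$, and decreases from $1/(\sqrt2\,e)$ to $1/\sqrt{2\pi e}$. The range $\log N=o(n)$ is optimal. Whenever $N/n$ is large, with no upper bound on $N$, we show that $L_{K_N}$ concentrates around the isotropic constant of a symmetrized level set of the Cram\'er transform. Both concentration results also hold for samples from any centred log-concave measure. The proofs use the slicing and Kannan--Lov\'asz--Simonovits theorems, a cavity argument, and a dimension-free continuity estimate for the isotropic constant of symmetric bodies.
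\end{abstract}

\section{Introduction and main results}

\subsection{Motivation, background and overview}

The isotropic constant of a convex body $K\subset\R^n$ is the affine invariant
\[
L_K=\frac{(\det\Cov K)^{1/(2n)}}{|K|^{1/n}},
\]
where $|K|$ is the volume of $K$ and $\Cov K$ is the covariance matrix of the uniform distribution on $K$. It is smallest for the Euclidean ball $\B$, and $L_{\B}\to1/\sqrt{2\pi e}$ as $n\to\infty$. Bourgain's slicing problem asked for an absolute upper bound, and random polytopes were natural test cases. Klartag and Kozma \cite{KK} obtained such a bound, with high probability, for Gaussian polytopes. Other models were treated in \cite{A,ALT,DGG,HPT}.

Prochno, Th\"ale and Turchi \cite{PTT} studied the symmetric convex hull $K_N$ of $N$ independent points with the cone measure on the boundary of an isotropic convex body $K$. They proved that, with high probability, $L_{K_N}\le C$ if $K$ is unconditional, and $L_{K_N}\le C\sqrt{\log(2N/n)}$ for general $K$ and $n<N\le e^{\sqrt n}$.

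Klartag and Lehec \cite{KL}, using a bound of Guan \cite{Guan}, have since solved the slicing problem, so $L_{K_N}\le C$ holds deterministically. Explicit constants are given in \cite{KM,KLnote}, and the preprint \cite{OAI} announces the sharp bound, which tends to $1/e\approx0.368$. The cube shows that no bound valid for all symmetric bodies can be smaller than $1/\sqrt{12}\approx0.289$. What remains is to find the value of $L_{K_N}$. The closest result known to us is due to Kur and Pathak \cite[Theorem 4]{KP}. For symmetric Gaussian polytopes with $N$ much larger than $n$, they show that the isotropic constant is $(1+O(\log^{-2}(N/n)))L_{\B}$ with high probability.

We determine $L_{K_N}$ up to an error $o(1)$, as $n\to\infty$, for every centred convex body and every $N\ge n$. We prove
\begin{itemize}
\item[(i)] that for $\log N=o(n)$ the answer is an explicit function of $N/n$, the same for all $K$, with values between $1/\sqrt{2\pi e}\approx0.242$ and $1/(\sqrt2\,e)\approx0.260$;
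\item[(ii)] that for $N/n\to\infty$ the answer is the isotropic constant of an explicit deterministic body, and that it does depend on $K$ once $N$ is exponential in $n$.
\end{itemize}
The precise statements follow. Section~\ref{sec:prelim} lists the results we quote, and Section~\ref{sec:cont} contains the continuity estimate on which both proofs rely. The theorems are proved in Sections~\ref{sec:proof1} and~\ref{sec:proof2}.

\subsection{Main results I -- the universal regime}

A body or a measure is \emph{centred} if its barycentre is the origin. For a centred convex body $K$, let $\nu_K$ be the uniform distribution on $K$. The cone measure is $\mu_K(A)=\nu_K(\{rx:x\in A,\ 0\le r\le1\})$, for Borel sets $A\subset\partial K$. We put
\[
K_N=\conv\{\pm X_1,\ldots,\pm X_N\},
\]
where the $X_i$ are independent, in one of two models:
\begin{itemize}
\item the \emph{boundary model}: the $X_i$ have law $\mu_K$ for a centred convex body $K\subset\R^n$, and we write $\nu=\nu_K$;
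\item the \emph{log-concave model}: the $X_i$ have law $\nu$, a centred probability measure on $\R^n$ with a log-concave density.
\end{itemize}
Neither $K$ nor $\nu$ is assumed to be symmetric.

Let $D(h)=\sqrt{2/\pi}\int_0^he^{-t^2/2}\de t$. For $\alpha>1$, let $h=h_\alpha>0$ be the unique solution of
\begin{equation}\label{eq:h}
\alpha=1+\sqrt{\pi/2}\;h\,e^{h^2/2}D(h),
\end{equation}
and define
\begin{equation}\label{eq:ell}
\ell(\alpha)=\frac{\sqrt{h^2+2}\;e^{h^2/2}}{2e\alpha}\biggl(\frac{\sqrt{1-1/\alpha}}{D(h)}\biggr)^{\alpha-1},\qquad \ell(1)=\frac1{\sqrt2\,e}.
\end{equation}

\begin{theorem}\label{thm:1}
For every $\eta>0$ there are $c,C\in(0,\infty)$, depending only on $\eta$, such that in both models and for all $n\le N\le e^{cn}$,
\[
\P\bigl(|L_{K_N}-\ell(N/n)|>\eta\bigr)\le Ce^{-cn}.
\]
The function $\ell$ is continuous and strictly decreasing on $[1,\infty)$, and $\ell(\alpha)\to1/\sqrt{2\pi e}$ as $\alpha\to\infty$.
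\end{theorem}

\begin{remark}
In this range, therefore, $L_{K_N}\le1/(\sqrt2\,e)+\eta$ with probability at least $1-Ce^{-cn}$, and the constant $1/(\sqrt2\,e)$ cannot be lowered. If $\log N=o(n)$, then $L_{K_N}/L_{\B}\to1$ in probability if and only if $N/n\to\infty$.
\end{remark}

\begin{remark}
The proof uses a compactness argument and gives no explicit dependence of $c$ and $C$ on $\eta$. In particular, it does not recover the error term of \cite{KP} in the Gaussian case.
\end{remark}

\subsection{Main results II -- arbitrarily many points}

Let $\Lambda_\nu(\theta)=\log\int e^{\langle\theta,x\rangle}\de\nu(x)$. The Cram\'er transform of $\nu$ is the Legendre transform $\Lambda_\nu^*$. For $p>0$ set
\[
B_p(\nu)=\{x\in\R^n:\Lambda^*_\nu(x)\le p\},\qquad Q_p(\nu)=\conv\bigl(B_p(\nu)\cup-B_p(\nu)\bigr).
\]

\begin{theorem}\label{thm:2}
For every $\eta>0$ there are $c,C\in(0,\infty)$, depending only on $\eta$, such that in both models, for all $N\ge Cn$ and $p=\log(N/n)$,
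\[
\P\bigl(|L_{K_N}-L_{Q_p(\nu)}|>\eta\bigr)\le Ce^{-cn}.
\]
\end{theorem}

Part (a) of the next result shows that universality fails at every exponential rate.

\begin{corollary}\label{cor}
In the boundary model, let $n\to\infty$ and $n^{-1}\log N\to\tau\in(0,\infty]$. The following limits hold in probability.
\begin{itemize}
\item[(a)] Let $\tau<\infty$. For $K=\B$ we have $L_{K_N}\to1/\sqrt{2\pi e}$. For $K=[-1,1]^n$, $L_{K_N}$ tends to a strictly larger constant.
\item[(b)] Let $\tau=\infty$. Then $L_{K_N}-L_{\conv(K\cup-K)}\to0$ for every sequence of centred convex bodies $K\subset\R^n$.
\end{itemize}
\end{corollary}

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic notation}

We write $\|\cdot\|_2$ for the Euclidean norm, $\|\cdot\|_\HS$ for the Hilbert--Schmidt norm and $\|\cdot\|_K$ for the Minkowski functional of $K$. Symmetric matrices are ordered as quadratic forms. The centred Gaussian law on $\R$ with variance $\kappa$ is $\gamma_\kappa$. A probability measure is \emph{isotropic} if it is centred and has covariance $\Id$. Both models and the bodies $Q_p(\nu)$ commute with invertible linear maps, so we may assume that $\nu$ is isotropic. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may differ from line to line.

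\subsection{Log-concave measures and concentration}

The slicing theorem \cite{KL} says that the density of an isotropic log-concave measure on $\R^k$ is at most $C^k$. Thus isotropic constants lie in a fixed compact subset of $(0,\infty)$, and it makes no difference whether we compare them or their logarithms.

The Kannan--Lov\'asz--Simonovits conjecture was proved in the recent preprints \cite{BK,BKL,SZ}. In the form of \cite[Theorem 1.1]{BKL}, it says that for an isotropic log-concave vector $Y$ and locally Lipschitz $f$,
\begin{equation}\label{eq:KLS}
\Var f(Y)\le C\,\E\|\nabla f(Y)\|_2^2 .
\end{equation}
In particular, for every symmetric matrix $M$,
\begin{equation}\label{eq:quad}
\Var\langle MY,Y\rangle\le C\|M\|_\HS^2,
\end{equation}
as was shown earlier by Letwin \cite{Let}. We also need the following facts.

\begin{lemma}\label{lem:tools}
\begin{itemize}
\item[(a)] \emph{\cite[Corollaries 1.6 and 1.8]{CT}} For each $n$, let $X_1,\ldots,X_N$ be independent copies of an isotropic log-concave vector in $\R^n$, where $N/n\to\alpha\in(1,\infty)$. The extreme eigenvalues of $n^{-1}\sum X_i\otimes X_i$ tend in probability to $(\sqrt\alpha\pm1)^2$.
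\item[(b)] \emph{\cite{BL}} For a probability density proportional to $e^{-V}$, with $V$ smooth and $\nabla^2V>0$, one has $\Var f\le\E\langle(\nabla^2V)^{-1}\nabla f,\nabla f\rangle$.
\item[(c)] \emph{\cite[Lemma 2.4]{CGS}} For bounded continuous $f:\R\to\R$ there is $g\in C^1(\R)$ with
\[
sg(s)-\kappa g'(s)=f(s)-\int f\de\gamma_\kappa,\qquad \sqrt\kappa\|g\|_\infty+\kappa\|g'\|_\infty\le C\|f\|_\infty .
\]
\item[(d)] \emph{\cite{McD}} Let $\mathcal A$ have measure at least $1/2$ in a product of $N$ probability spaces. The points at Hamming distance at least $k$ from $\mathcal A$ have measure at most $2e^{-k^2/N}$.
\item[(e)] \emph{(Ball's functional Santal\'o inequality, see \cite{AKM})} If $\psi$ is even and $e^{-\psi}$ is a probability density on $\R^n$, then $\int e^{-\psi^*}\le(2\pi)^n$.
\end{itemize}
\end{lemma}

\subsection{Geometry of convex bodies}

Let $\nu$ be centred and log-concave. We recall some standard properties of the Cram\'er transform. The function $\Lambda_\nu^*$ is convex, non-negative and coercive, and it vanishes at $0$. It is finite exactly on the interior of the support of $\nu$. The map $\nabla\Lambda_\nu$ is a diffeomorphism of the open set $\{\Lambda_\nu<\infty\}$ onto that interior. At $x=\nabla\Lambda_\nu(\theta)$ we have $\nabla\Lambda_\nu^*(x)=\theta$, and $\nabla^2\Lambda_\nu^*(x)$ is the inverse covariance of the probability measure proportional to $e^{\langle\theta,\cdot\rangle}\nu$. By convexity,
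\begin{equation}\label{eq:scale}
B_p(\nu)\subset B_{rp}(\nu)\subset rB_p(\nu)\qquad(r\ge1).
\end{equation}
If a probability measure $\rho$ has barycentre $x$, the Gibbs variational principle gives
\begin{equation}\label{eq:gibbs}
\Lambda^*_\nu(x)\le\mathrm{KL}(\rho\,|\,\nu)\coloneqq\int\log\frac{\mathrm d\rho}{\mathrm d\nu}\de\rho .
\end{equation}
Chernoff's bound says that $\nu(A)\le\exp(-\inf_A\Lambda^*_\nu)$ for every closed half-space $A$.

We connect the two models by the coupling used in \cite{HPT,PTT}. If $Y_i$ has law $\nu_K$, then
\begin{equation}\label{eq:coupling}
Y_i=U_i^{1/n}X_i,
\end{equation}
where $X_i=Y_i/\|Y_i\|_K$ has law $\mu_K$, and $U_i$ is uniform on $[0,1]$ and independent of $X_i$. In particular $\widetilde K_N\coloneqq\conv\{\pm Y_1,\ldots,\pm Y_N\}\subset K_N$.

\section{A continuity estimate for the isotropic constant}\label{sec:cont}

We shall often replace a body by another one of nearly the same volume radius. The following estimate justifies this. Put $\omega(\eps)=\sqrt{\eps\log(1+1/\eps)}$.

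\begin{proposition}\label{prop:cont}
Let $0<\eps\le1$, and let $\rho,\mu$ be even log-concave probability measures on $\R^n$, with densities, such that $\rho\le e^{\eps n}\mu$. Then
\[
|\log\det\Cov\rho-\log\det\Cov\mu|\le Cn\,\omega(\eps).
\]
In particular, if $P\subset Q$ are origin-symmetric convex bodies and $|Q|\le e^{\eps n}|P|$, then $|\log(L_P/L_Q)|\le C\omega(\eps)$.
\end{proposition}

We first follow the covariance along a geometric interpolation. For Gaussian tilts, a computation of this kind is due to Brazitikos and Milman \cite{BM}.

\begin{lemma}\label{lem:path}
Let $f_0$ and $f_1\propto e^{-W}f_0$ be log-concave probability densities on $\R^n$ with covariances $\Sigma_0,\Sigma_1$. Assume that $W$ is finite and integrable against both. With $\psi(s)=\log\int e^{-sW}f_0$,
\begin{equation}\label{eq:path}
\bigl\|\log(\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2})\bigr\|_\HS\le C\int_0^1\sqrt{\psi''(s)}\de s .
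\end{equation}
Consequently,
\begin{equation}\label{eq:jeff}
(\log\det\Sigma_1-\log\det\Sigma_0)^2\le Cn\int W(f_0-f_1).
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $\Sigma_0=\Id$. The density $f_s\propto e^{-sW}f_0$ is log-concave. Its barycentre $b_s$ and covariance $\Sigma_s$ are continuous on $[0,1]$ and smooth on $(0,1)$. We have
\[
\Sigma_s'=-\Cov_{f_s}\bigl((x-b_s)\otimes(x-b_s),W\bigr),\qquad\psi''(s)=\Var_{f_s}W.
\]
Apply Cauchy--Schwarz, and \eqref{eq:quad} with $M=\log\Sigma_s$ to the isotropic image of $f_s$. This gives
\[
\frac{\mathrm d}{\mathrm ds}\|\log\Sigma_s\|_\HS^2=2\tr\bigl(M\Sigma_s^{-1/2}\Sigma_s'\Sigma_s^{-1/2}\bigr)\le C\|\log\Sigma_s\|_\HS\sqrt{\psi''(s)},
\]
and \eqref{eq:path} follows by integration. For \eqref{eq:jeff}, use $(\tr M)^2\le n\|M\|_\HS^2$ and $\int_0^1\psi''=\int W(f_0-f_1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cont}]
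Assume that $\mu$ is isotropic, and let $\sigma_1,\ldots,\sigma_n$ be the eigenvalues of $\Cov\rho$. Let $f_0$ and $f_1$ be the convolutions of $\mu$ and $\rho$, respectively, with the standard Gaussian density. They are even and log-concave, hence maximal at $0$. Moreover $W\coloneqq\log(e^{\eps n}f_0/f_1)\ge0$.

From $f_0(x/2)^2\ge f_0(x)f_0(0)$ we get $\int\sqrt{f_0}\le2^nf_0(0)^{-1/2}$. Since $1\le(f_1(0)e^{\eps n})^{1/2}\int\sqrt{f_0}$, it follows that $f_0(0)\le4^ne^{\eps n}f_1(0)$. As $\rho$ is even and $\cosh\ge1$, we also have $f_1(x)\ge f_1(0)e^{-\|x\|_2^2/2}$. Hence
\[
W(x)\le2\eps n+n\log4+\|x\|_2^2/2,\qquad\text{and so}\qquad\int Wf_0\le5n .
\]
In Lemma~\ref{lem:path} we thus have $\psi(0)=0$, $\psi(1)=-\eps n$ and $-5n\le\psi'\le0$. Integration by parts gives $\int_0^1(s+\eps)\psi''(s)\de s\le6\eps n$. By \eqref{eq:path} and Cauchy--Schwarz,
\[
\sum_{i=1}^n\log^2\frac{1+\sigma_i}2\le C\eps n\int_0^1\frac{\mathrm ds}{s+\eps}=Cn\,\omega(\eps)^2 .
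\]
For $\sigma\ge1/2$ one has $|\log\sigma|\le3|\log\frac{1+\sigma}2|$. These eigenvalues therefore contribute at most $Cn\omega(\eps)$ to $\sum|\log\sigma_i|$. The number $k$ of the other eigenvalues is at most $Cn\omega(\eps)^2$. On the span of their eigenvectors, the marginal of $\rho$ has density at most $e^{\eps n}C^k$, by the slicing theorem for the marginal of $\mu$. Since Gaussians maximize entropy for a given covariance,
\[
0\ge\sum_{\sigma_i<1/2}\log\sigma_i\ge-2\eps n-Ck\ge-Cn\,\omega(\eps).
\]
This proves the first assertion. The second follows by taking uniform distributions.
\end{proof}

\section{Proof of Theorem \ref{thm:1}}\label{sec:proof1}

The proof has two parts, according to whether $N/n$ is bounded or large. The second part will be combined with Theorem~\ref{thm:2}, whose proof does not use this section.

\subsection{Proportionally many points}

\begin{proposition}\label{prop:prop}
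For $\eta>0$ and $\alpha_0>1$ there are $c,C>0$, depending only on $\eta$ and $\alpha_0$, such that $\P(|L_{K_N}-\ell(N/n)|>\eta)\le Ce^{-cn}$ in both models whenever $n\le N\le\alpha_0n$.
\end{proposition}

We smooth the norm of the polytope and then add the points one at a time. This is the cavity method of statistical mechanics. Its combination with convexity goes back to Shcherbina and Tirozzi \cite{ST}, see also \cite{Tal}.

For $0<\eps\le1$ let $u(t)=\sqrt{t^2+\eps^2}-\eps+\eps t^2$, so that
\begin{equation}\label{eq:u}
u(0)=0,\qquad|t|-\eps\le u(t)\le|t|+\eps t^2,\qquad|u'(t)|\le1+2\eps|t| .
\end{equation}
The odd function $\lambda=(u')^{-1}$ has a bounded second derivative, and $a\le\lambda'\le b$ for some $a,b>0$ depending on $\eps$. For a list of vectors $X_1,\ldots,X_N$ spanning $\R^n$, define
\[
S=\sum_{i=1}^NX_i\otimes X_i,\qquad V(x)=\min\Bigl\{\sum_{i=1}^Nu(t_i):\sum_{i=1}^Nt_iX_i=x\Bigr\},\qquad Z=\int e^{-V}.
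\]
Write $\E_V$ for integration against the even density $e^{-V}/Z$, and $\Sigma$ for its covariance. Put
\[
R=\log\frac Z{\sqrt{\det S}},\qquad T=\log\frac{\det\Sigma}{\det S}.
\]
Since $V^*(y)=\sum u^*(\langle X_i,y\rangle)$ and $(u^*)'=\lambda$, the function $V$ is smooth. With $s_i=\langle X_i,\nabla V(x)\rangle$ we have
\begin{equation}\label{eq:dual}
x=\sum_{i=1}^N\lambda(s_i)X_i,\qquad V(x)=\sum_{i=1}^Nu(\lambda(s_i)).
\end{equation}
Furthermore,
\begin{equation}\label{eq:hess}
b^{-1}S^{-1}\le\nabla^2V\le a^{-1}S^{-1},\qquad aS\le\Sigma\le bS .
\end{equation}
The bounds on $\Sigma$ come from the Cram\'er--Rao inequality $\Sigma\ge(\E_V\nabla^2V)^{-1}$ and Lemma~\ref{lem:tools}(b). The density has Gaussian tails and $V$ has bounded second and third derivatives, which justifies the integrations by parts below.

Our first lemma is deterministic.

\begin{lemma}\label{lem:det}
\begin{itemize}
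\item[(a)] If $3\eps N\le n$, then
\[
\Bigl|\log L_{K_N}+1-\frac{T/2-R}n\Bigr|\le C\omega(3\eps N/n)+\frac{C\log(2n)}n .
\]
\item[(b)] Suppose that two spanning lists become equal after deleting a total of $k\le n/2$ vectors. Then their values of $R$ differ by at most $C_\eps k$, and their values of $T$ by at most $C_\eps\sqrt{kn}$, where $C_\eps$ depends only on $\eps$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The function $e^{-\|x\|_{K_N}}$ has integral $Z_0=n!\,|K_N|$. The associated probability measure $\mu$ has covariance $(n+1)(n+2)\Cov K_N$. Triangulate $\partial K_N$ without new vertices. In the cone over one simplex, $x$ is a combination of $n$ vectors $\pm X_i$ with distinct indices. The coefficients $t_j$ are non-negative and have sum $\|x\|_{K_N}$. Under $\mu$ conditioned on this cone, they are independent standard exponential variables. By \eqref{eq:u},
\[
\|x\|_{K_N}-\eps N\le V(x)\le\|x\|_{K_N}+\eps\sum_{j=1}^nt_j^2 .
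\]
Jensen's inequality gives $e^{-2\eps n}Z_0\le Z\le e^{\eps N}Z_0$. So $e^{-V}/Z$ is at most $e^{3\eps N}$ times the density of $\mu$. Now use Proposition~\ref{prop:cont} and Stirling's formula.

(b) Implied constants in this part depend on $\eps$. Let $E$ be the span of the deleted vectors, and let $\bar S,\bar\Sigma$ be the compressions of $S,\Sigma$ to $E^\perp$. The matrix $\bar S$ and the function $\bar V(x)=\min_{z\in E}V(x+z)$ on $E^\perp$ are the same for the two lists. The compression of $S^{-1}$ to $E$ has determinant $\det\bar S/\det S$, and likewise for $\Sigma$. Thus \eqref{eq:hess} yields, uniformly in $x\in E^\perp$,
\[
\int_Ee^{-V(x+z)}\de z=e^{O(k)}e^{-\bar V(x)}\sqrt{\frac{\det S}{\det\bar S}},\qquad T=\log\frac{\det\bar\Sigma}{\det\bar S}+O(k).
\]
Integrating the first relation proves the claim for $R$. That relation also shows that the two marginal densities on $E^\perp$ have ratio $e^{O(k)}$. By \eqref{eq:jeff}, the two values of $\log\det\bar\Sigma$ differ by $O(\sqrt{kn})$.
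\end{proof}

The effect of one additional point is described by three functions of $\kappa>0$. Set
\[
w_\kappa(s)=(1+\kappa\lambda'(s))e^{-u(\lambda(s))},\qquad\Phi(\kappa)=\int w_\kappa\de\gamma_\kappa,\qquad\pi_\kappa=\frac{w_\kappa\gamma_\kappa}{\Phi(\kappa)},
\]
\[
\Psi(\kappa)=\int s\lambda(s)\de\pi_\kappa(s),\qquad\Xi(\kappa)=\frac{\Psi(\kappa)}\kappa+\int\lambda^2\de\pi_\kappa .
\]

\begin{lemma}\label{lem:1d}
The functions $\Phi,\Psi,\Xi$ extend to positive continuous functions of $(\eps,\kappa)\in[0,1]\times(0,\infty)$. At $\eps=0$ and $\kappa=h_\alpha^{-2}$ their values are
\begin{equation}\label{eq:values}
\Phi=\frac{D(h_\alpha)}{1-1/\alpha},\qquad\Psi=\frac1\alpha,\qquad\Xi=\frac{h_\alpha^2+2}\alpha .
\end{equation}
Moreover, uniformly in $\eps$,
\begin{equation}\label{eq:apriori}
1\le\Phi(\kappa)\le1+C\sqrt\kappa,\qquad1-\frac4\kappa\le\Psi(\kappa)\le C\sqrt{\kappa(1+\sqrt\kappa)} .
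\end{equation}
\end{lemma}

\begin{proof}
Let $U(r)=\min_t\{u(t)+\kappa(r-t)^2/2\}$ and substitute $r=\lambda(s)+s/\kappa$. The minimum is attained at $t=\lambda(s)$, and $U'(r)=s$. The measure $w_\kappa\gamma_\kappa$ becomes $\sqrt{\kappa/(2\pi)}\,e^{-U(r)}\de r$. This description also makes sense for $\eps=0$, where $u(t)=|t|$. For fixed $r$, the quantities $U$, $\lambda$ and $s$ are continuous in $(\eps,\kappa)$. Also $|\lambda|\le|r|$, $|s|\le\kappa|r|$ and $U(r)\ge|r|-1-1/(2\kappa)$. Continuity follows by dominated convergence.

Let $\eps=0$ and $\kappa=h^{-2}$. The set $\{|r|\le h^2\}$ has mass $D(h)$, and $\lambda=0$ there. Its complement has mass $\sqrt{2/\pi}\,e^{-h^2/2}/h=D(h)/(\alpha-1)$. On the complement $s=\operatorname{sgn}\lambda$, and the conditional law of $|\lambda|$ is standard exponential. This gives \eqref{eq:values}.

From $U(r)\le\kappa r^2/2$ we get $\Phi\ge1$. For $j\in\{0,2\}$,
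\[
\int\lambda^jw_\kappa\de\gamma_\kappa\le\sup_tt^je^{-u(t)}+\sqrt{\frac\kappa{2\pi}}\int t^je^{-u(t)}\de t .
\]
Hence $\Phi\le1+C\sqrt\kappa$ and $\int\lambda^2\de\pi_\kappa\le C(1+\sqrt\kappa)$. Let $v=\int s^2\de\pi_\kappa$. The identity $\int rU'e^{-U}=\int e^{-U}$ reads $\Psi=1-v/\kappa$. Thus $v\le\kappa$, and Cauchy--Schwarz gives the upper bound on $\Psi$. Finally $s^2\le|s|+2s\lambda(s)$ by \eqref{eq:u}. So $v\le\sqrt v+2$, that is, $v\le4$.
\end{proof}

We write $R_k$ and $T_k$ for the values of $R$ and $T$ on the first $k\ge n$ sample points.

\begin{lemma}\label{lem:cavity}
Fix $\eps\in(0,1]$. Consider a sequence of isotropic log-concave models with $n\to\infty$ and $N/n\to\alpha\in(1,\infty)$, and let $\kappa=\E_V\|\nabla V\|_2^2$. Then, in probability,
\[
\Psi(\kappa)\to\frac1\alpha,\qquad R_N-R_{N-1}-\log\Bigl(\Phi(\kappa)\sqrt{1-1/\alpha}\Bigr)\to0,\qquad\frac{T_N}n-\log\Xi(\kappa)\to0 .
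\]
\end{lemma}

\begin{proof}
Constants may depend on $\eps$ and $\alpha$, and $o(\cdot)$ is meant in probability. A subscript $-$ marks objects built from $X_1,\ldots,X_{N-1}$, and $\E_-=\E_{V_-}$. By Lemma~\ref{lem:tools}(a), the event $\mathcal G=\{cn\,\Id\le S\le Cn\,\Id\}$ and its analogue $\mathcal G_-$ have probability tending to $1$. On $\mathcal G$ we have $\|X_i\|_2\le C\sqrt n$ and, by \eqref{eq:hess}, $\kappa=\E_V\Delta V\in[c,C]$. Likewise $\kappa_-\in[c,C]$ on $\mathcal G_-$. Put $X=X_N$ and
\[
y=\nabla V_-(x),\qquad H=\nabla^2V_-(x),\qquad s=\langle X,y\rangle,\qquad q=\langle HX,X\rangle .
\]

\emph{Step 1: $q$ is nearly constant.} On $\mathcal G_-$ we have $0<H\le(C/n)\Id$. Lemma~\ref{lem:tools}(b) and the integrated Bochner formula give, respectively,
\begin{align*}
\E_-(\|y\|_2^2-\kappa_-)^2&\le4\E_-\langle Hy,y\rangle\le C/n,\\
\E_-(\tr H-\|y\|_2^2)^2&=\E_-\|H\|_\HS^2+\E_-\langle Hy,y\rangle\le C/n .
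\end{align*}
The vector $X$ is independent of $V_-$. So for each $x$, the mean of $(q-\tr H)^2$ over $X$ is at most $C/n$, by \eqref{eq:quad}. Fubini's theorem and Markov's inequality now give
\begin{equation}\label{eq:q}
\E_-(q-\kappa_-)^2=o(1).
\end{equation}

\emph{Step 2: $s$ is nearly Gaussian.} We use $H$ as a Stein kernel, an idea of Fathi \cite{Fathi}. Let $f$ be continuous with $\|f\|_\infty\le C$; it may depend on $\kappa_-$. Let $g$ be given by Lemma~\ref{lem:tools}(c) with variance $\kappa_-$. Integration by parts in the direction $X$ yields
\[
\E_-[sg(s)-qg'(s)]=0,\qquad\E_-[(sg(s)-qg'(s))\,x]=\E_-[g(s)]\,X .
\]
The first identity and \eqref{eq:q} show that
\begin{equation}\label{eq:clt}
\E_-f(s)=\int f\de\gamma_{\kappa_-}+o(1).
\end{equation}
If $f$ is odd, the second identity reads
\[
\E_-[f(s)x]=\E_-[g(s)]X+\E_-[(q-\kappa_-)g'(s)x].
\]
Since $\Sigma_-\le Cn\,\Id$, every function $J$ satisfies
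\begin{equation}\label{eq:bessel}
\|\E_-[J(x)x]\|_2\le C\sqrt n\,(\E_-J^2)^{1/2}.
\end{equation}
Gaussian integration by parts gives $\int tf(t)\de\gamma_{\kappa_-}(t)=\kappa_-\int g\de\gamma_{\kappa_-}$. Applying \eqref{eq:clt} to $g$, we conclude that for odd $f$,
\begin{equation}\label{eq:vclt}
\Bigl\|\E_-[f(s)x]-\frac X{\kappa_-}\int tf(t)\de\gamma_{\kappa_-}(t)\Bigr\|_2=o(\sqrt n).
\end{equation}

\emph{Step 3: adding the last point.} By \eqref{eq:dual}, the diffeomorphism $\nabla V^*\circ\nabla V_-$ sends $x$ to $z=x+\lambda(s)X$. We have $\nabla V(z)=y$ and $V(z)=V_-(x)+u(\lambda(s))$. The Jacobian determinant is $1+q\lambda'(s)$. Hence
\begin{equation}\label{eq:change}
\frac Z{Z_-}\E_VJ=\E_-\bigl[J(x+\lambda(s)X)\,w_q(s)\bigr].
\end{equation}
Since $|\lambda(s)|\le b|s|$ and $u(\lambda(s))\ge\eps a^2s^2$, we have
\[
(1+s^2+\lambda(s)^2)\,w_{\kappa_-}(s)\le C,\qquad(1+s^2+\lambda(s)^2)\,|w_q(s)-w_{\kappa_-}(s)|\le C|q-\kappa_-| .
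\]
Taking $J=1$ and using \eqref{eq:q} and \eqref{eq:clt}, we obtain $Z/Z_-=\Phi(\kappa_-)+o(1)$. Taking $J=\|\nabla V\|_2^2-\kappa_-$ and using Step 1 and Cauchy--Schwarz, we obtain $\kappa=\kappa_-+o(1)$. Define
\[
\xi_i=\E_V[s_i\lambda(s_i)]-\Psi(\kappa),\qquad r_i=\E_V[\lambda(s_i)x]-\Xi(\kappa)X_i .
\]
The choice $J=s_N\lambda(s_N)$ gives $\xi_N=o(1)$. Next, \eqref{eq:change} shows that
\[
\frac Z{Z_-}\E_V[\lambda(s_N)x]=\E_-[\lambda(s)w_q(s)x]+\E_-[\lambda(s)^2w_q(s)]\,X .
\]
By \eqref{eq:q} and \eqref{eq:bessel}, replacing $w_q$ by $w_{\kappa_-}$ changes the right side by $o(\sqrt n)$. Then \eqref{eq:vclt} and \eqref{eq:clt} give $\|r_N\|_2=o(\sqrt n)$. Finally, put
\[
\zeta_i=\langle S^{-1}X_i,X_i\rangle-\frac{\tr S^{-1}}{1+\tr S^{-1}} .
\]
By \eqref{eq:quad}, $\langle S_-^{-1}X,X\rangle=\tr S_-^{-1}+o(1)$. The Sherman--Morrison formula gives $\tr S^{-1}=\tr S_-^{-1}+o(1)$ and $\zeta_N=o(1)$.

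\emph{Step 4: averaging over the points.} We have $\E_Vs_i^2=\E_V\langle\nabla^2V\,X_i,X_i\rangle\le1/a$. Therefore the variables $\mathbf 1_{\mathcal G}(|\xi_i|+|\zeta_i|+\|r_i\|_2/\sqrt n)$ are bounded by a constant. They all have the same law, and the last one tends to $0$ in probability. So their average over $i$ tends to $0$ in mean.

By \eqref{eq:dual}, $\sum_i\E_V[s_i\lambda(s_i)]=\E_V\langle x,\nabla V\rangle=n$. Hence $\Psi(\kappa)\to1/\alpha$.

Similarly, $\sum_i\langle S^{-1}X_i,X_i\rangle=n$ implies $\langle S^{-1}X,X\rangle\to1/\alpha$. Since $\det S_-/\det S=1-\langle S^{-1}X,X\rangle$ and $Z/Z_-=\Phi(\kappa)+o(1)$, the second assertion follows.

Again by \eqref{eq:dual}, $\Sigma-\Xi(\kappa)S=\sum_ir_i\otimes X_i$. The trace norm of this matrix is at most $\sum\|r_i\|_2\|X_i\|_2=o(n^2)$. On $\mathcal G$, both $\Sigma$ and $\Xi(\kappa)S$ are at least $cn\,\Id$. Their log-determinants thus differ by $o(n)$.
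\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:prop}]
By \eqref{eq:h}, $(\alpha-1)D'(h)/D(h)=h$. Thus $(\alpha-1)\log D(h_\alpha)-h_\alpha^2/2$ has derivative $\log D(h_\alpha)$. It tends to $0$ as $\alpha\downarrow1$, because $h_\alpha^2\sim\alpha-1$. With $h_1=0$, definition \eqref{eq:ell} can therefore be written as
\begin{equation}\label{eq:ellint}
1+\log\ell(\alpha)=\frac12\log\frac{h_\alpha^2+2}\alpha-\log2-\int_1^\alpha\log\frac{D(h_\beta)}{\sqrt{1-1/\beta}}\de\beta .
\end{equation}
In particular $\ell$ is continuous on $[1,\infty)$.

\emph{Convergence in probability.} Consider log-concave models with $n\to\infty$ and $N/n\to\alpha\in[1,\alpha_0]$. For $n$ points, $e^{-V}/Z$ is a linear image of a product density. Hence $R_n/n=\log\int e^{-u}$, and $T_n/n$ is the logarithm of the variance of the density proportional to $e^{-u}$. Both tend to $\log2$ as $\eps\to0$. If $\alpha=1$, Lemma~\ref{lem:det} now gives $L_{K_N}\to\ell(1)$.

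Let $\alpha>1$. For $\beta>1$, let $d_\eps(\beta)$ be the maximum of
\[
\Bigl|\log\Phi(\kappa)-\log\frac{D(h_\beta)}{1-1/\beta}\Bigr|
\]
over the solutions $\kappa$ of $\Psi(\kappa)=1/\beta$. By Lemma~\ref{lem:1d}, solutions exist and lie in a compact subset of $(0,\infty)$ independent of $\eps$. As $\eps\to0$ they converge to $h_\beta^{-2}$, the only solution for $\eps=0$. Thus $d_\eps(\beta)\to0$. By \eqref{eq:apriori}, $d_\eps(\beta)\le C+C|\log(1-1/\beta)|$, and so $\int_1^\alpha d_\eps\to0$. Now write
\[
\frac{R_N-R_n}n=\int_1^{N/n}\bigl(R_{\lceil\beta n\rceil}-R_{\lceil\beta n\rceil-1}\bigr)\de\beta .
\]
The integrand is bounded by $C_\eps$, by Lemma~\ref{lem:det}(b). For fixed $\beta$, apply Lemma~\ref{lem:cavity} to the first $\lceil\beta n\rceil$ points. The distance from their $\kappa$ to the set $\{\Psi=1/\beta\}$ tends to $0$ in probability. Fatou's lemma gives
\[
\limsup_{n\to\infty}\E\Bigl|\frac{R_N-R_n}n-\int_1^\alpha\log\frac{D(h_\beta)}{\sqrt{1-1/\beta}}\de\beta\Bigr|\le\int_1^\alpha d_\eps(\beta)\de\beta .
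\]
In the same way, Lemmas~\ref{lem:1d} and~\ref{lem:cavity} show that $T_N/n\to\log((h_\alpha^2+2)/\alpha)$ in probability, when first $n\to\infty$ and then $\eps\to0$. As $L_{K_N}$ does not depend on $\eps$, Lemma~\ref{lem:det}(a) and \eqref{eq:ellint} imply $L_{K_N}\to\ell(\alpha)$ in probability.

\emph{The exponential bound.} The sequence of models was arbitrary. By passing to subsequences, we find $n_0=n_0(\eta,\alpha_0)$ with the following property. For $n\ge n_0$, every $\nu$ and every $n\le N\le\alpha_0n$, the set $\mathcal A$ of spanning samples with $|L_{K_N}-\ell(N/n)|\le\eta/2$ has probability at least $1/2$. If two spanning samples differ in at most $\delta n\le n/4$ places, Lemma~\ref{lem:det} shows that their isotropic constants differ by at most
\[
C\omega(3\eps\alpha_0)+C_\eps\sqrt\delta+C\log(2n)/n .
\]
Choose $\eps$, then $\delta$, and enlarge $n_0$, so that this is at most $\eta/2$. By Lemma~\ref{lem:tools}(d), a deviation larger than $\eta$ has probability at most $2e^{-\delta^2n/\alpha_0}$. Dimensions below $n_0$ are absorbed into $C$.

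\emph{The boundary model.} By \eqref{eq:coupling}, $\widetilde K_N\subset K_N\subset(\min_iU_i)^{-1/n}\widetilde K_N$. Hence $|K_N|\le e^{\delta n}|\widetilde K_N|$ with probability at least $1-Ne^{-\delta n}$. For small $\delta$, Proposition~\ref{prop:cont} transfers the result from $\widetilde K_N$ to $K_N$.
\end{proof}

\subsection{Low level sets of the Cram\'er transform}

\begin{proposition}\label{prop:round}
For every $\eta>0$ there are $c>0$ and $n_0$ such that $|L_{Q_p(\nu)}-1/\sqrt{2\pi e}|\le\eta$ for all $n\ge n_0$, all centred log-concave $\nu$ on $\R^n$ and all $0<p\le cn$.
\end{proposition}

We compare $Q_p(\nu)$ with the ball $\sqrt{2p}\,\B$, whose volume is at most $v_p\coloneqq(4\pi ep/n)^{n/2}$. The upper estimate uses the reverse logarithmic Sobolev inequality of \cite{AKSW}, in the derivation of \cite{CFGLSW}.

\begin{lemma}\label{lem:upper}
If $\nu$ is isotropic and log-concave, then $|Q_p(\nu)|\le en\,e^{C\sqrt{pn}}\,v_p$.
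\end{lemma}

\begin{proof}
Suppose first that $\nu$ is even. For $t>0$ let $z_t=\int e^{-\Lambda_\nu^*/t}$ and $\psi=\Lambda^*_\nu/t+\log z_t$. Expectations in this paragraph refer to the density $e^{-\psi}$. We have $\E e^{\psi(x)-\psi(rx)}\le r^{-n}$ for $0<r<1$, and the exponent is non-negative. Letting $r\uparrow1$, Fatou's lemma gives $\E\langle x,\nabla\psi\rangle\le n$. By \eqref{eq:jeff} with $W=-\langle\nabla\Lambda_\nu^*(x),\cdot\rangle$,
\[
(\log\det\nabla^2\Lambda_\nu^*(x))^2\le Cn\langle x,\nabla\Lambda_\nu^*(x)\rangle .
\]
Hence $\E\log\det\nabla^2\psi\ge-n\log t-Cn\sqrt t$. By Lemma~\ref{lem:tools}(e), the substitution $y=\nabla\psi(x)$ and Jensen's inequality,
\[
(2\pi)^n\ge\E\bigl[e^{2\psi-\langle x,\nabla\psi\rangle}\det\nabla^2\psi\bigr]\ge\exp\bigl(2\E\psi-n-n\log t-Cn\sqrt t\bigr).
\]
Thus $(t\log z_t)'=\E\psi\le\frac n2\log(2\pi et)+Cn\sqrt t$. Since $z_t$ is increasing, $\limsup_{t\to0}t\log z_t\le0$. Integration gives $z_t\le(2\pi t)^{n/2}e^{Cn\sqrt t}$. With $t=2p/n$ we obtain
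\begin{equation}\label{eq:even}
|B_p(\nu)|\le e^{p/t}z_t\le e^{C\sqrt{pn}}v_p .
\end{equation}

For general $\nu$, put $M_s=sB_p(\nu)-(1-s)B_p(\nu)$. Then $Q_p(\nu)=\bigcup_{0\le s\le1}M_s$. Since $0\in B_p(\nu)$, we have $M_s\subset(1+1/n)M_{j/(n+1)}$ for $(j-1)/n\le s\le j/n$. Also $M_{1/2}=(M_s-M_s)/2$, so $|M_s|\le|M_{1/2}|$ by the Brunn--Minkowski inequality. Therefore $|Q_p(\nu)|\le en|M_{1/2}|$.

Let $\bar\nu$ be the law of $(Y-Y')/\sqrt2$ for independent $Y,Y'$ with law $\nu$. It is even, isotropic and log-concave, and $\Lambda^*_{\bar\nu}((x-x')/\sqrt2)\le\Lambda^*_\nu(x)+\Lambda^*_\nu(x')$. So $M_{1/2}\subset B_{2p}(\bar\nu)/\sqrt2$, and \eqref{eq:even} for $\bar\nu$ finishes the proof.
\end{proof}

For the lower estimate we use the barycentre map of Eldan's stochastic localization \cite{Eldan} at a fixed time. Klartag and Lehec \cite{KLnote} use the same change of variables to bound the volume of a convex body.

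\begin{lemma}\label{lem:lower}
For $0<\delta<1/2$ there are $c>0$ and $n_0$ such that for $n\ge n_0$, isotropic log-concave $\nu$ and $0<p\le cn$,
\[
\bigl|B_p(\nu)\cap\sqrt{2p}\,\B\bigr|\ge e^{-3\delta n}v_p .
\]
\end{lemma}

\begin{proof}
Let $t=2p/n$ and $\Theta=\sqrt t\,Y+G$, where $Y$ has law $\nu$ and $G$ is an independent standard Gaussian vector. Given $\Theta=\theta$, the law of $Y$ is $\nu_\theta\propto e^{-W_\theta}\nu$, where $W_\theta(x)=t\|x\|_2^2/2-\sqrt t\langle\theta,x\rangle$. Let $m(\theta)$ and $A(\theta)$ be its barycentre and covariance. The derivative of $m$ is $\sqrt t\,A>0$, so $m$ is injective. We claim that
\begin{equation}\label{eq:three}
\E\Lambda_\nu^*(m(\Theta))\le p,\qquad\E(\log\det A(\Theta))^2\le Ctn^2,\qquad\E\bigl\|(1+t)m(\Theta)-\sqrt t\,\Theta\bigr\|_2^2\le Ct^2n .
\end{equation}
The quantity $\E\,\mathrm{KL}(\nu_\Theta|\nu)$ is the difference of the entropies of $\Theta$ and $G$. It is at most $\frac n2\log(1+t)\le p$, so \eqref{eq:gibbs} gives the first bound. The second follows from \eqref{eq:jeff}, because $\E\int W_\Theta\de(\nu-\nu_\Theta)=\sqrt t\,\E\langle\Theta,Y\rangle=tn$.

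For the third bound, note that $(1+t)m(\Theta)-\sqrt t\,\Theta=\E[Y-\sqrt t\,G\mid\Theta]$. Take a bounded measurable $f$ and let $g(x)=\E f(\sqrt t\,x+G)$. Then
\[
\nabla g(x)=\sqrt t\,\E[Gf(\sqrt t\,x+G)],\qquad\nabla^2g(x)=t\,\E[(G\otimes G-\Id)f(\sqrt t\,x+G)] .
\]
Bessel's inequality gives $\E\|\nabla^2g(Y)\|_\HS^2\le2t^2\E f(\Theta)^2$. Put $g_0(x)=g(x)-\langle\E\nabla g(Y),x\rangle$. Applying \eqref{eq:KLS} to $g_0$ and to its partial derivatives, we get $\Var g_0(Y)\le Ct^2\E f(\Theta)^2$. For every unit vector $v$, isotropy now gives
\[
\E[\langle Y-\sqrt t\,G,v\rangle f(\Theta)]=\E[\langle Y,v\rangle g_0(Y)]\le Ct\,(\E f(\Theta)^2)^{1/2}.
\]
Duality in $L^2$ and summation over an orthonormal basis complete the proof of \eqref{eq:three}.

Let $\Omega$ be the set of all $\theta$ with
\[
\Lambda_\nu^*(m(\theta))\le(1+\delta)p,\qquad\det A(\theta)\ge e^{-\delta n},\qquad\|m(\theta)\|_2\le(1+\delta)\sqrt{tn} .
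\]
By Markov's inequality, $\Theta$ satisfies the first condition with probability at least $\delta/2$. The second fails with probability at most $Ct/\delta^2$. By \eqref{eq:three}, $\|m(\Theta)\|_2$ is at most $\sqrt t\|G\|_2$ plus a term with second moment at most $Ct^2n$. So the third fails with probability at most $C(t+1/n)/\delta^2$. For small $c$ and large $n_0$ we conclude that $\P(\Theta\in\Omega)\ge\delta/4$.

By conditioning on $Y$, some translate of $\Omega$ has standard Gaussian measure at least $\delta/4$. For large $n$, the ball of radius $\sqrt{(1-\delta)n}$ has Gaussian measure at most $\delta/8$. Bounding the Gaussian density outside this ball gives $|\Omega|\ge(\delta/8)(2\pi e)^{n/2}e^{-\delta n/2}$. Hence
\[
|m(\Omega)|\ge t^{n/2}e^{-\delta n}|\Omega|\ge(\delta/8)e^{-3\delta n/2}v_p .
\]
By \eqref{eq:scale}, $m(\Omega)\subset(1+\delta)(B_p(\nu)\cap\sqrt{2p}\,\B)$, and the lemma follows.
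\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:round}]
Let $\nu$ be isotropic, let $\delta<1/4$ and put $P=Q_p(\nu)\cap\sqrt{2p}\,\B$. For small $p/n$ and large $n$, Lemmas~\ref{lem:upper} and~\ref{lem:lower} show that $Q_p(\nu)$ and $\sqrt{2p}\,\B$ both have volume at most $e^{4\delta n}|P|$. Two applications of Proposition~\ref{prop:cont} give $|L_{Q_p(\nu)}-L_{\B}|\le C\omega(4\delta)$. Now take $\delta$ small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
We begin with the properties of $\ell$. Continuity follows from \eqref{eq:ellint}. As $h\to\infty$, we have $\alpha\sim\sqrt{\pi/2}\,he^{h^2/2}$ and $\alpha(1-D(h))\to1$. Inserting this into \eqref{eq:ell} gives $\ell(\alpha)\to1/\sqrt{2\pi e}$.

For monotonicity, put $x=h^2$ and $m=\alpha-1=\sum_{k\ge1}x^k/(2k-1)!!$. Then $h\,\mathrm dm/\mathrm dh=m+x\alpha$. By \eqref{eq:ellint},
\[
F\coloneqq-2(\log\ell)'(\alpha)=\log\frac{\alpha D(h)^2}m+\frac1\alpha-\frac{2x}{(x+2)(m+x\alpha)} .
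\]
Since $F\to0$ as $h\to\infty$, it suffices to show that $F$ is strictly decreasing. With $v=(x+\frac m{1+m})^{-1}$, differentiation gives
\[
\alpha h\frac{\mathrm dF}{\mathrm dh}=\frac xm+\frac1{1+m}-2+\frac{2xv}{x+2}\Bigl(1+x-\frac4{x+2}+2xv\Bigr).
\]
The series shows that $m\le x(1+m)$, so $2xv\ge1$. In this range the last term increases with $v$. Hence the right side increases if $m$ is replaced by the smaller number $x+x^2/3+x^3/15$. After this replacement it equals
\[
-\frac{xP(x)}{(x+2)^2P_1P_2(P_1+P_2)^2},\qquad P_1=x^2+5x+15,\quad P_2=xP_1+15,
\]
where
\begin{align*}
P(x)={}&x^{10}+18x^9+238x^8+1950x^7+11010x^6+43910x^5\\
&+125900x^4+257250x^3+358500x^2+315000x+135000 .
\end{align*}
This is negative for $x>0$, so $\ell$ is strictly decreasing.

Given $\eta$, choose $\alpha_0$ so large that $\ell(\alpha_0)\le1/\sqrt{2\pi e}+\eta/3$ and that Theorem~\ref{thm:2} applies with $\eta/3$ for $N\ge\alpha_0n$. For $N\le\alpha_0n$ use Proposition~\ref{prop:prop}. For $\alpha_0n\le N\le e^{cn}$ combine Theorem~\ref{thm:2} and Proposition~\ref{prop:round}, each with $\eta/3$. Small dimensions are absorbed into $C$.
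\end{proof}

\section{Proof of Theorem \ref{thm:2}}\label{sec:proof2}

By Proposition~\ref{prop:cont}, it is enough to prove an inclusion and a matching volume bound. The use of the Cram\'er transform for random polytopes goes back to Dyer, F\"uredi and McDiarmid \cite{DFM}. Inclusions such as the next one are known through half-space depth, see \cite{BC,PT}. We include a proof of the form we need. Write $p=\log(N/n)$ and $Q=Q_p(\nu)$.

\begin{lemma}\label{lem:in}
If $p\ge16$, then in both models $K_N\supset(1-3p^{-1}\log p)\,Q$ with probability at least $1-e^{-n}$.
\end{lemma}

\begin{proof}
By \eqref{eq:coupling} it suffices to treat the log-concave model. Let $\delta=4pe^{-p}$. Every facet hyperplane $\{\langle\cdot,y\rangle=1\}$ of $K_N$ is spanned by $n$ signed sample points, and no other sample point lies beyond it. Hence the probability that some facet has $\nu(\langle\cdot,y\rangle>1)\ge\delta$ is at most
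\[
2^n\binom Nn(1-\delta)^{N-n}\le e^{(p+2)n-3pn}\le e^{-n}.
\]
Suppose that there is no such facet, and let $x\notin K_N$. Choose a facet with $r\coloneqq\langle x,y\rangle>1$, and regard $\xi=\langle\cdot,y\rangle$ as a random variable under $\nu$. Then $\nu(\xi\ge r)=e^{-v}$ with $v\ge p-\log(4p)>1$.

If $v=\infty$, then $\Lambda_\nu^*(x)=\infty$. Otherwise, log-concavity of the tail function gives $b>0$ with $\nu(\xi\ge t)\le e^{-v-b(t-r)}$ for all $t$. So $v+b(\xi-r)$ is stochastically dominated by a standard exponential variable, and
\[
\int e^{(1-1/v)b(\xi-r)}\de\nu\le ve^{1-v}.
\]
Thus $\Lambda^*_\nu(x)\ge v-1-\log v>p-3\log p$. We have shown that $K_N\supset B_{p-3\log p}(\nu)$. The lemma follows from \eqref{eq:scale}, since $K_N$ is symmetric and convex.
\end{proof}

\begin{lemma}\label{lem:vol}
If $p\ge16$ and $m=\lceil n/\sqrt p\rceil$, then in both models
\[
\E|K_N|\le2e\binom{n+m}me^{8n/\sqrt p}\,|Q| .
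\]
\end{lemma}

\begin{proof}
Put $X_i'=e^{-1/n}X_i$ and
\[
P=\Bigl\{\sum_{i=1}^Nt_iX_i':\sum_{i=1}^N|t_i|\le1,\ \max_i|t_i|\le\frac1m\Bigr\}.
\]
The simplex $\Delta=\{t\in[0,1]^n:\sum t_j\le1\}$ is covered by $\binom{n+m}m$ translates of $\Delta\cap[0,1/m]^n$. To see this, round each coordinate down to a multiple of $1/m$. Triangulating the boundary of $e^{-1/n}K_N$ without new vertices decomposes this polytope into linear images of $\Delta$. Therefore $|K_N|\le e\binom{n+m}m|P|$.

Fix $x\ne0$, and choose $y$ with $\max_Q\langle\cdot,y\rangle=1$ and $\langle x,y\rangle=\|x\|_Q$. For $t\ge1$, convexity gives $\Lambda^*_\nu\ge pt$ on $\{|\langle\cdot,y\rangle|\ge t\}$. By Chernoff's bound, this set has $\nu$-measure at most $2e^{-pt}$. Let $\xi_i=\langle X_i',y\rangle$. In both models,
\[
\P(|\xi_i|\ge t)\le4e^{-pt}\qquad(t\ge1);
\]
in the boundary model this follows from \eqref{eq:coupling} and $\P(U_i\ge1/e)>1/2$. Integration gives $\E\exp(\frac p2(|\xi_i|-1)_+)\le1+4e^{-p}$. If $x\in P$, then $\|x\|_Q\le1+m^{-1}\sum(|\xi_i|-1)_+$. Consequently,
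\[
\P(x\in P)\le\min\Bigl\{1,\exp\Bigl(4n-\frac{pm}2(\|x\|_Q-1)\Bigr)\Bigr\}.
\]
We integrate over $x$ and use $2n/(pm)\le2/\sqrt p\le1/2$:
\[
\E|P|\le|Q|\int_0^\infty\Bigl(1+\frac{2(4n+s)}{pm}\Bigr)^ne^{-s}\de s\le2e^{8n/\sqrt p}|Q| .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
Fix $0<\delta\le1/3$. If $p$ and $n$ exceed a threshold depending only on $\delta$, then $1-3p^{-1}\log p\ge e^{-\delta}$, and Lemma~\ref{lem:vol} gives $\E|K_N|\le e^{\delta n}|Q|$. By Lemma~\ref{lem:in} and Markov's inequality,
\[
e^{-\delta}Q\subset K_N\qquad\text{and}\qquad|K_N|\le e^{3\delta n}|e^{-\delta}Q|
\]
with probability at least $1-2e^{-\delta n}$. On this event, Proposition~\ref{prop:cont} gives $|L_{K_N}-L_Q|\le C\omega(3\delta)$. Choose $\delta$ in terms of $\eta$, and absorb small dimensions into $C$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
(b) Let $0<\delta<1$ and $x\in(1-\delta)K$. The uniform distribution on $x+\delta K\subset K$ has barycentre $x$. So $\Lambda^*_{\nu_K}(x)\le n\log(1/\delta)$ by \eqref{eq:gibbs}. Thus
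\begin{equation}\label{eq:fill}
(1-e^{-p/n})K\subset B_p(\nu_K)\subset K,
\end{equation}
and the claim follows from Theorem~\ref{thm:2} and Proposition~\ref{prop:cont}.

(a) By Theorem~\ref{thm:2}, \eqref{eq:scale} and Proposition~\ref{prop:cont}, it suffices to find the limit of $L_Q$ for $Q=Q_{\tau n}(\nu_K)$. If $K$ is a ball, then so is $Q$.

For the cube, $Q=\{x:\sum I(x_i)\le\tau n\}$, where $I$ is the Cram\'er transform of the uniform distribution on $[-1,1]$. By \eqref{eq:fill} in dimension one, $I(t)\le-\log(1-|t|)$. As in the study of Orlicz balls \cite{AP}, we compare with a Gibbs measure. For $\beta\ge0$, let $\rho_\beta=e^{-\beta I}/z_\beta$ be the normalized density on $(-1,1)$. The mean $\int I\rho_\beta$ is continuous in $\beta$ and decreases to $0$. Choose $\beta$ with $\int I\rho_\beta=\tau$ if $\tau<\int I\rho_0$, and $\beta=0$ otherwise. In either case $\rho_\beta$ has entropy $\mathcal H=\beta\tau+\log z_\beta$.

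On $Q$, the product density $\rho_\beta^{\otimes n}$ is at least $e^{-n\mathcal H}$. By the central limit theorem, the part of $Q$ where it is at most $e^{-n\mathcal H+\beta\sqrt n}$ has product measure bounded away from $0$. Hence $|Q|=e^{n\mathcal H+o(n)}$, and the uniform density on $Q$ is at most $e^{o(n)}\rho_\beta^{\otimes n}$. By Proposition~\ref{prop:cont},
\[
L_Q\longrightarrow e^{-\mathcal H}\Bigl(\int_{-1}^1t^2\rho_\beta(t)\de t\Bigr)^{1/2}.
\]
This exceeds $1/\sqrt{2\pi e}$, because $\rho_\beta$ has bounded support and only Gaussians maximize entropy for a given variance.
\end{proof}

\end{document}
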